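# A sharp threshold for community detection from dependent edge nominations

Claude

*Autonomous unpublished manuscript*

## Abstract

Survey networks are usually collected by asking each person for a few names. The resulting graph is sparse, the names on one list are dependent, and each respondent chooses them by an unknown personal rule. Existing guarantees for the nomination model assume independent edges and at least logarithmic degrees. We study bounded lists whose community compositions are arbitrary, and identify a signal strength $\kappa$ that governs community detection. For $d$ names and symmetric communities,

$$\kappa=d\alpha^2+\sqrt{d(d-1)}\,|\beta|,$$

where $\alpha$ is the label correlation between a respondent and a nominee, and $\beta$ is the label correlation between two nominees on one list. For any number of communities, a polynomial-time algorithm that does not know the nomination mechanism achieves weak recovery whenever $\kappa>1$. For two symmetric communities this threshold is information-theoretically exact for every mechanism with two names, and for every distribution of individual preferences with three. For any number of names it is exact in the worst case over preferences. For longer lists, exhaustive search can succeed below the threshold, but low-degree polynomial tests fail there.

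## 1 Introduction

Finding communities is a basic task in network analysis, and most of its theory assumes that the whole network has been observed. Social networks, however, are often measured by fixed-choice surveys, which ask each respondent for a set number of contacts. It has long been known that this design distorts network structure (Holland and Leinhardt, 1973) and the resulting inference (Hoff et al., 2013). A natural question is how many names one must ask for before the communities can be found.

Li, Levina and Zhu (2020) proposed a framework in which each node reports its edges in a directed stochastic block model (SBM) through its own unknown nomination function. They proved that clustering the right singular vectors is consistent under a spectral gap condition, when degrees are of order at least $\log n$. Their nominations are independent, which excludes fixed-choice surveys. They left dependence within a respondent's list as an open direction, and suggested that it may carry a computational cost.

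When degrees are bounded, the appropriate goal is weak recovery, meaning a partition that is correlated with the true one. In the undirected SBM, Decelle et al. (2011) predicted a phase transition at the bound of Kesten and Stigum (1966). It was established for two communities by Massoulié (2014) and Mossel, Neeman and Sly (2015, 2018), and the bound was attained for general block models by Abbe and Sandon (2018). Related results cover bipartite graphs (Florescu and Perkins, 2016) and directed graphs with independent edges (Coste and Stephan, 2021).

The closest work treats groups of nodes as the units of observation. The Kesten–Stigum bound has been attained in hypergraph block models (Stephan and Zhu, 2022; Fernandez, Stephan and Zhu, 2026) and in planted factor models (Liu, Mohanty and Raghavendra, 2021). Gu and Polyanskiy (2023) studied when it is tight for hypergraphs. In all these models the groups are placed independently. In a survey each node owns exactly one list, and this changes the threshold.

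In this paper we find the threshold for nomination data, with no restriction on how respondents divide their names among communities. To our knowledge it is the first sharp threshold for fixed-choice or dependent nominations. It has two consequences for the framework of Li, Levina and Zhu. Variation in individual preferences, which they treat as a nuisance when clustering, is itself a source of signal. Also, dependence within a list enters the threshold only through pairs of names, and need not be modeled in order to reach it.

Our algorithm uses self-avoiding paths and color coding (Alon, Yuster and Zwick, 1995), in the manner of Hopkins and Steurer (2017), with matrix weights as in Liu, Mohanty and Raghavendra (2021). The impossibility proof is a second moment argument in the spirit of Banks et al. (2016).

Section 2 presents the model and the algorithm. Section 3 states the results, Section 4 illustrates them, and Section 5 discusses what remains open. All proofs are in the Appendix.

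## 2 Community models for networks with dependent nominations

### 2.1 A general framework for nomination lists

There are $n$ nodes with labels $c_i\in[K]$. Let $G_k=\{i:c_i=k\}$ and $n_k=|G_k|$. Node $i$ reports an unordered list of $d_i\le D$ other nodes, of which $N_{ik}$ belong to $G_k$. Call $(c_i,N_{i1},\dots,N_{iK})$ the *type* of $i$, and let $\mu_n$ be the empirical distribution of the types. Only the lists are observed.

**Assumption A1.** Given the types, the lists are independent, and the list of $i$ is uniform among the subsets of $[n]\setminus\{i\}$ with the prescribed composition. The nodes are numbered in uniformly random order.

**Assumption A2.** $K$ and $D$ are fixed, $\mu_n\to\mu$, and each community has a positive limiting proportion $\pi_k$.

We call $\mu$ the *mechanism*. Assumption A1 holds whenever respondents independently select among their out-neighbors in a directed SBM, by any individual rules that treat members of the same community alike. Caps, quotas and non-response are all allowed.

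We take $\mu_n$ to be deterministic. By conditioning on the types, our statements about weak recovery extend to random $\mu_n$ that converge in probability. The sparse version of the model of Li, Levina and Zhu (2020) satisfies A1, and its lists become bounded once those longer than a large $D$ are replaced by empty ones.

Following Abbe and Sandon (2018), we measure a set $S\subset[n]$ by

$$\operatorname{adv}(S)=\max_{k,l}\Big(\frac{|S\cap G_k|}{n_k}-\frac{|S\cap G_l|}{n_l}\Big).$$

We say that $\hat S$ achieves *weak recovery* if its advantage is bounded away from zero in probability, that is,

$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\mathbb P(\operatorname{adv}(\hat S)>\delta)=1 .$$

### 2.2 The signal strength

Draw a respondent from $\mu$. Let $c$ be its label, $d$ the length of its list, and $z_1,\dots,z_d$ the labels of its nominees in random order. Write $p_d$ for the probability of length $d$.

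The mechanism is *balanced* if, given any length with $p_d>0$, the label $c$ and each nominee's label have distribution $\pi$. Otherwise simple degree counts already carry information about the labels.

Choose $\phi(1),\dots,\phi(K)\in\mathbb R^{K-1}$ with $\langle\phi(k),\phi(l)\rangle=\mathbf 1(k=l)/\pi_k-1$. Then $\phi(c)$ has mean zero and identity covariance. Define the *homophily* and *co-nomination* matrices

$$H_d=\mathbb E[\phi(c)\phi(z_1)^T\mid d],\qquad J_d=\mathbb E[\phi(z_1)\phi(z_2)^T\mid d],$$

taken to be zero when undefined. With $\operatorname{spr}$ denoting spectral radius, the *signal strength* is

$$\kappa=\operatorname{spr}\begin{pmatrix}\mathcal H& I\\ \mathcal J&\mathcal H^T\end{pmatrix},\qquad \mathcal H=\sum_d p_d\,d\,H_d\otimes H_d,\qquad \mathcal J=\sum_d p_d\,d(d-1)\,J_d\otimes J_d .$$

Call $\mu$ *symmetric* if it is invariant under permutations of the community labels.

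**Proposition 1.** A symmetric mechanism is balanced, and

$$\kappa=a+\sqrt b,\qquad a=\sum_dp_d\,d\,\alpha_d^2,\qquad b=\sum_dp_d\,d(d-1)\beta_d^2,$$

where

$$\alpha_d=\frac{K\,\mathbb P(z_1=c\mid d)-1}{K-1},\qquad \beta_d=\frac{K\,\mathbb P(z_1=z_2\mid d)-1}{K-1}.$$

If the lists were independently placed hyperedges, the Kesten–Stigum condition would read $2a+b>1$. For $a<1$, our condition $\kappa>1$ reads $2a+b>1+a^2$.

### 2.3 The preference model

Our main example is symmetric with $K=2$. Each respondent has a *preference* $w\in[-1,1]$, drawn from an arbitrary distribution. Given $w$ and $d$, each name falls in the respondent's own community independently with probability $(1+w)/2$. Then

$$\alpha_d=\mathbb E[w\mid d],\qquad \beta_d=\alpha_d^2+\operatorname{Var}(w\mid d).$$

Names on one list are thus correlated even when each respondent draws them independently. The symmetric two-community nomination SBM of Li, Levina and Zhu (2020), with edge probabilities $\theta_iB_{c_ic_j}^{\lambda_i}$, has this form in the sparse limit, with $w_i=(1-B_{12}^{\lambda_i})/(1+B_{12}^{\lambda_i})$.

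### 2.4 Community detection by weighted paths

Give node $i$ one *receiving port* and $d_i$ further ports called *slots*, one for each name it reports. Let $Y_s$ be the node named in slot $s$. A slot *points to* $Y_s$, and a receiving port points to its own node.

A *link* $e=(s,j)$ joins a slot $s$ to the receiving port of any node $j$, whether or not $j$ was named. Put $\xi_e=\mathbf 1(Y_s=j)-1/n$.

A *path* consists of distinct nodes $v_0,\dots,v_\ell$ and links $e_t$ joining a port of $v_{t-1}$ to a port of $v_t$, with no slot used twice. The direction of $e_t$ is $+$ if its slot belongs to $v_{t-1}$, and $-$ otherwise. A path can pass through a node with $d$ names in four ways:

| Directions $\omega\omega'$ | Enters by | Leaves by | Choices $u_d^{\omega\omega'}$ | Correlation $\Theta_d^{\omega\omega'}$ |
|---|---|---|---|---|
| $++$ | receiving port | slot | $d$ | $H_d$ |
| $+-$ | receiving port | receiving port | $1$ | $I$ |
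| $-+$ | slot | another slot | $d(d-1)$ | $J_d$ |
| $--$ | slot | receiving port | $d$ | $H_d^T$ |

A *weight family* $W=(W_d^{\omega\omega'})$ consists of $(K-1)\times(K-1)$ matrices of operator norm at most one. The weight $W_P$ of a path $P$ is the ordered product of these matrices over its interior nodes. For two families, let $M(U,W)$ be the $2\times2$ block matrix with blocks

$$M(U,W)_{\omega\omega'}=\sum_dp_d\,u_d^{\omega\omega'}\,U_d^{\omega\omega'}\otimes W_d^{\omega\omega'}.$$

For a balanced mechanism, $\Theta$ is a weight family and $\kappa=\operatorname{spr}M(\Theta,\Theta)$.

Since $\Theta$ is unknown, we use a finite net. Fix $\epsilon\in(0,1]$. The spectral radius is uniformly continuous on compact sets. Hence there is a finite set $\mathcal W$, depending only on $K,D,\epsilon$, such that for every balanced mechanism some $W\in\mathcal W$ satisfies

$$|\operatorname{spr}M(W,\Theta)-\kappa|\le\epsilon/20,\qquad|\operatorname{spr}M(W,W)-\kappa|\le\epsilon/20.\tag{1}$$

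**Algorithm 1 (Weighted paths).** Given the lists, $K$, $D$ and $\epsilon$, set $\zeta=\frac1{80}\log(1+\epsilon/2)$, $\ell=\lceil\log n/(20\zeta)\rceil$ and $q=\lceil2\ell/\zeta\rceil$.

1. Color the nodes independently and uniformly with $q$ colors.
2. For each $W\in\mathcal W$ and $\omega,\omega'\in\{+,-\}$, compute
$$X(o,o')=\sum_PW_P\prod_{e\in P}\xi_e .$$
The sum runs over paths of length $\ell$ from port $o$ to port $o'$, with first and last directions $\omega,\omega'$, whose nodes have distinct colors. Regard $X$ as a matrix with one row per port $o$, whose columns run over $o'$ and the matrix entries.
3. Collect these matrices in a set $\mathcal X$. For each $d$, add two one-column matrices: the indicators of the receiving ports, and of the slots, of the nodes with $d$ names.
4. Form $y=\sum_X\sqrt n\,Xg_X/\|X\|_F$, summing over nonzero $X\in\mathcal X$, with independent standard Gaussian vectors $g_X$. Let $x_j$ be the sum of $y_o$ over the ports pointing to $j$.
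5. Draw $U_1,U_2,\dots$ independently and uniformly from $[-1,1]$. Let $h_j=\sum_{1\le r\le\log n}2^{-r}U_r\operatorname{clip}(2^{-r}x_j)$, where clip truncates to $[-1,1]$. Put each $j$ in $\hat S$ independently with probability $(1+h_j)/2$.

Step 2 is computed by dynamic programming over the current port and the set of colors already used. This takes $2^qn^{O(1)}$ arithmetic operations, which is polynomial in $n$.

## 3 Theoretical properties

Assumptions A1 and A2 are in force throughout this section.

### 3.1 Recovery above the threshold

**Theorem 1.** For any number of communities, Algorithm 1 achieves weak recovery for every unbalanced mechanism, and for every balanced mechanism with $\kappa\ge1+\epsilon$.

The algorithm uses neither the community proportions nor any nomination rule. The theorem places no condition on correlations among three or more names, or on the rank of the expected adjacency matrix.

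### 3.2 Impossibility below the threshold

Let $K=2$ and let $\mu$ be symmetric, with labels coded as $\pm1$. Define

$$m_{d,r}=\mathbb E[(cz_1)\cdots(cz_r)\mid d].$$

Then $m_{d,1}=\alpha_d$ and $m_{d,2}=\beta_d$. In the preference model, $m_{d,r}=\mathbb E[w^r\mid d]$.

**Theorem 2.** Suppose that $a+\sqrt b\le1$ and $a<1$, and that one of the following holds.

(i) For each $d$ with $p_d>0$, the moments of order at most $d$ satisfy

$$m_{d,2j}^2\le(2j-1)!!\,\beta_d^{2j},\qquad m_{d,2j+1}^2\le(2j+1)\,\alpha_d^2\,m_{d,2j}^2\qquad(j\ge1).$$

(ii) $p_3=1$ and $|m_{3,3}|\le|\beta_3|$.

Then for every $\delta>0$ there is $c_\delta>0$ such that, for large $n$, every estimator satisfies $\mathbb P(\operatorname{adv}(\hat S)\ge\delta)\le e^{-c_\delta n}$.

Condition (i) is automatic for lists of at most two names. In the preference model it holds at any length $d$ for which $|w|$ is constant, or for which $0\le w\le1.3\,\alpha_d$. Condition (ii) holds for every preference model with three names. Combining the two theorems gives the sharp threshold.

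**Corollary 1.** Consider symmetric two-community mechanisms in which everyone names $d\ge2$ others, with $\alpha_d=\alpha$ and $\beta_d=\beta$. The condition

$$d\alpha^2+\sqrt{d(d-1)}\,|\beta|>1\tag{2}$$

is necessary and sufficient for weak recovery

1. in each such mechanism, when $d=2$;
2. in each preference model, when $d=3$;
3. in all mechanisms with the given $(\alpha,\beta)$ simultaneously, for every $d$ and every $\alpha^2\le\beta\le1$.

Whenever (2) holds, weak recovery is achieved in polynomial time.

The range in part 3 is exactly the range produced by preference models, and the worst case is itself a preference model.

### 3.3 Computational limits

For long lists, part 3 of Corollary 1 cannot be improved to a statement about each mechanism.

**Proposition 2.** Consider the preference model with $d$ names in which $w=1$ with probability $1/(2d)$ and $w=0$ otherwise. Then $\kappa\le3/4$. Nevertheless, if $d$ is a large enough constant, exhaustive search finds a set with advantage above $1/4$ with probability tending to one.

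Our last result gives evidence that efficient methods cannot cross the threshold. Fix the list lengths. Let $\mathbb P'$ be the version of our model in which the slots of each list are randomly ordered and filled independently from their prescribed communities, so that repeats and self-nominations are allowed. Let $\mathbb Q$ fill all slots independently and uniformly from $[n]$.

**Theorem 3.** Let $K$ be arbitrary, let $\mu$ be balanced with $\kappa<1$, and let $n$ run over sizes for which $\mu_n=\mu$. There is a constant $C$ such that every polynomial $f$ of degree at most $n^{1/8}$ in the variables $\mathbf 1(Y_s=j)$ satisfies

$$|\mathbb E_{\mathbb P'}f-\mathbb E_{\mathbb Q}f|\le C\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

Thus no such polynomial separates the survey from pure noise by a growing number of standard deviations. By comparison, the polynomials in Algorithm 1 have degree $O(\log n)$. Bounds of this kind are standard evidence of computational hardness (Hopkins and Steurer, 2017), but they do not rule out all efficient algorithms.

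## 4 Numerical illustration

The table evaluates (2) for the preference model. It gives the smallest number of names that guarantees weak recovery for every preference distribution with the stated mean and standard deviation. It also gives the number at which each term of $\kappa$ exceeds one on its own.

| Mean of $w$ | S.d. of $w$ | Names for $\kappa>1$ | Names for $\sqrt b>1$ | Names for $a>1$ |
|---|---|---|---|---|
| 0.3 | 0 | 6 | 12 | 12 |
| 0.3 | 0.3 | 5 | 7 | 12 |
| 0.3 | 0.5 | 3 | 4 | 12 |
| 0 | 0.5 | 5 | 5 | none |

In the first three rows, 65% of all names fall in the respondent's own community. Yet variation in preferences halves the number of names needed.

Dependence alone can also reveal communities. Suppose $d$ is even and everyone names exactly $d/2$ members of each of two equal communities. The expected adjacency matrix is then asymptotically constant off the diagonal. However, $\beta=-1/(d-1)$, so $\kappa=\sqrt{d/(d-1)}>1$ and Theorem 1 applies.

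## 5 Discussion

We have shown that homophily and co-nomination combine into one signal strength for nomination data. Above one, communities can be weakly recovered in polynomial time, however respondents divide their names among communities. Below one, recovery is impossible in the cases of Theorem 2, and low-degree tests fail in general.

Several questions remain. Proposition 2 shows that the information-theoretic threshold of a general mechanism depends on more than pairwise correlations, and we have not determined it. Algorithm 1 is mainly of theoretical interest, since the exponent of its running time grows as $\epsilon\to0$ and its advantage is not optimized. A non-backtracking spectral method with the same weights is a natural practical candidate. Finally, Assumption A1 excludes differences in popularity within a community, as well as reciprocated nominations.

## Appendix A. Proofs

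### A.1 Preliminaries

Throughout, $n$ is large and $C$ denotes constants depending only on $\mu,K,D,\epsilon$.

The *label* of a port is the label of the node it points to. We write $z_s$ for the label of slot $s$, and $\phi(o)$ for $\phi$ evaluated at the label of port $o$. In the proofs, $\phi$ is defined from the proportions $n_k/n$, chosen so that it converges to the $\phi$ of Section 2.2.

Under $\mathbb P'$, given all port labels, the $Y_s$ are independent and uniform on $G_{z_s}$. Our model $\mathbb P$ is $\mathbb P'$ conditioned on having no repeats within a list and no self-nominations. Given the port labels, the probability of this event depends only on $\mu_n$ and is at least $(1-C/n)^n$. Hence

$$\mathbb P\le C\,\mathbb P'.\tag{3}$$

We will also use the identity $\|V\|_F^2=\operatorname{vec}(I)^T(V\otimes V)\operatorname{vec}(I)$. Summing it over all sequences of directions and lengths at $t$ consecutive interior nodes gives

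$$\sum\Big(\prod p_d\,u_d^{\omega\omega'}\Big)\Big\|\prod W_d^{\omega\omega'}\Big\|_F^2\le C\|M(W,W)^t\|.\tag{4}$$

**Proof of Proposition 1.** By symmetry, each label is uniform given $d$, and

$$\mathbb P(c=k,z_1=l\mid d)=K^{-2}\big(1+\alpha_d\langle\phi(k),\phi(l)\rangle\big).$$

Thus $H_d=\alpha_dI$, and likewise $J_d=\beta_dI$. The matrix defining $\kappa$ is then $\begin{pmatrix}a&1\\b&a\end{pmatrix}\otimes I$, whose eigenvalues are $a\pm\sqrt b$. ∎

### A.2 Recovery above the threshold

By (3), it suffices to work under $\mathbb P'$, conditionally on the port labels. For a link $e=(s,j)$, put

$$P_e=\mathbb P'(Y_s=j)=\frac{\mathbf 1(c_j=z_s)}{n_{z_s}},\qquad \bar\xi_e=\mathbb E\xi_e=\frac{\langle\phi(z_s),\phi(c_j)\rangle}{n},\qquad\eta_e=\xi_e-\bar\xi_e .$$

Let $\Phi$ be the matrix with rows $\phi(o)$, one for each port. We need three lemmas.

**Lemma 1.** Let $M_n\to M$ be square matrices with $\rho=\operatorname{spr}M>0$, and put $\Lambda=\|M_n^{\ell-1}\|$. There is $\rho_-\in(\rho e^{-\zeta},\rho)$ such that $\rho_-^\ell\le C\Lambda$ and the following holds. Uniformly over $1\le s\le\ell$ and over products $\Pi$ of $s-1$ matrices, each within $n^{-1/3}$ of $M_n$,

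$$\|\Pi\|\le C(\rho e^\zeta)^s,\qquad\|\Pi\|\le C\rho_-^{s-\ell}\Lambda,\qquad\|\Pi-M_n^{s-1}\|=o(\rho_-^{s-\ell}\Lambda).$$

*Proof.* Choose $\rho_-$ so that no eigenvalue of $M$ has modulus $\rho_-$. For large $n$ we have $\Lambda\ge(\operatorname{spr}M_n)^{\ell-1}\ge\rho_-^{\ell-1}$.

Some operator norm of $M$ is smaller than $\rho e^\zeta$, which gives the first bound. Telescoping in this norm gives $\|\Pi-M_n^{s-1}\|\le C\ell n^{-1/3}(\rho e^\zeta)^s$. Since $e^{2\zeta\ell}\le Cn^{1/10}$, this is $o(\rho_-^s)$, and the third bound follows.

Let $E_n$ be the spectral projection of $M_n$ onto its eigenvalues of modulus above $\rho_-$. The resolvents of $M_n$ are uniformly bounded on the circle of radius $\rho_-$ and on a large circle. Contour integration therefore gives

$$\|M_n^t(I-E_n)\|\le C\rho_-^t,\qquad \|M_n^{-t}E_n\|\le C\rho_-^{-t},$$

where the inverse is taken on the range of $E_n$. Hence $\|M_n^{s-1}\|\le C\rho_-^s+C\rho_-^{s-\ell}\Lambda\le C\rho_-^{s-\ell}\Lambda$. Together with the third bound, this proves the second. ∎

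**Lemma 2.** Let $F$ range over sets of links that use each slot at most once. For deterministic arrays $\Gamma_F$,

$$\mathbb E\Big\|\sum_F\Gamma_F\prod_{e\in F}\eta_e\Big\|^2\le\sum_F\|\Gamma_F\|^2\prod_{e\in F}P_e$$

in Frobenius norm.

*Proof.* Terms that use different sets of slots are orthogonal, because the slots are independent and $\eta_e$ is centered. For a fixed set of slots, the covariance matrix of the monomials is the tensor product of the matrices $\operatorname{diag}(P_{s\cdot})-P_{s\cdot}P_{s\cdot}^T$. Each factor lies between $0$ and $\operatorname{diag}(P_{s\cdot})$ in the semidefinite order. ∎

**Lemma 3.** Under the hypotheses of Theorem 1, $\max_{X\in\mathcal X}\|\Phi^TX\|_F/(\sqrt n\|X\|_F)$ is bounded away from zero in probability.

*Proof.* If $\mu$ is unbalanced, then for some $d$ with $p_d>0$ either $\mathbb E[\phi(c)\mid d]$ or $\mathbb E[\phi(z_1)\mid d]$ is nonzero. The corresponding indicator vector from Step 3 of the algorithm proves the claim.

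Now let $\mu$ be balanced, and take $W$ as in (1). Put $\rho=\operatorname{spr}M(W,\Theta)$ and $\nu=\operatorname{spr}M(W,W)$. Then

$$\rho^2/\nu\ge\kappa-3\epsilon/20\ge e^{80\zeta}.$$

*Step 1: the coloring.* For a node $v$, let $M_v$ have blocks

$$(M_v)_{\omega\omega'}=\sum_{o,o'} W_{d_v}^{\omega\omega'}\otimes\phi(o)\phi(o')^T,$$

where the sum is over the $u_{d_v}^{\omega\omega'}$ choices of entering and leaving ports. Then $M_n:=n^{-1}\sum_vM_v$ converges to $M(W,\Theta)$. Take $\Lambda$ and $\rho_-$ from Lemma 1.

By Hoeffding's inequality, with probability $1-o(1)$ every color $k$ has two properties. First, $(q/n)\sum_{v\text{ of color }k}M_v$ is within $n^{-1/3}$ of $M_n$. Second, $(q/n)\sum_o\phi(o)\phi(o)^T$, summed over the receiving ports or over the slots of nodes of color $k$, is within $o(1)$ of $I$ or of $(\sum_d dp_d)I$, respectively. Fix such a coloring. Let $\chi=(q)_{\ell+1}/q^{\ell+1}$, where $(q)_f$ denotes the falling factorial.

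*Step 2: expansion.* Fix $\omega,\omega'$ and write $X=\sum_{T\subset[\ell]}X_T$. The term $X_T$ uses $\eta$ at the links with positions in $T$, and $\bar\xi$ at the other links. Let $h$ be the number of maximal runs of consecutive positions outside $T$. Then $T$ has at most $h+1$ runs.

Call a node of the path *pinned* if it is an endpoint or touches a link in $T$. There are $f\le2|T|+2$ pinned nodes. A *frame* specifies the pinned nodes and the ports that the path uses at them. We have

$$X_T(o,o')=\sum_{\text{frames}}\Gamma\prod_{t\in T}\eta_{e_t},$$

where the coefficient $\Gamma$ of a frame is a sum over the unpinned nodes.

To bound $\Gamma$, first choose distinct colors for the unpinned nodes. The sums over these nodes then factor. A run of $s$ links outside $T$, from port $o_1$ to port $o_2$, contributes

$$n^{-1}q^{-(s-1)}(I\otimes\phi(o_1))^T\,\Pi_{\omega_1\omega_2}\,(I\otimes\phi(o_2)),\tag{5}$$

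where $\Pi$ is a product as in Lemma 1 and $\omega_1,\omega_2$ are the first and last directions of the run. The number of color choices, multiplied by the powers of $q$, is at most

$$\chi q^f/(q)_f\le\chi(1-\ell/q)^{-f}\le\chi e^{\zeta f}.$$

Let $W_{\rm run}$ be the product of the weights at the interior nodes of a run of $T$. We obtain

$$\|\Gamma\|_F\le C^{h+1}\chi\, e^{2\zeta|T|}\,n^{-h}\,b_h\,\rho_-^{-|T|}\Lambda\prod_{\text{runs of }T}\|W_{\rm run}\|_F,\tag{6}$$

where $b_1=1$ and $b_h=n^{1/10}$ for $h\ne1$. For $h=1$ this uses the second bound of Lemma 1. For other $h$ it uses the first bound, together with $e^{2\zeta\ell}\le Cn^{1/10}$ and $\rho_-^\ell\le C\Lambda$.

*Step 3: the runs of $T$.* We claim that summing over all possible runs of $t$ links gives

$$\sum\|W_{\rm run}\|_F^2\prod_eP_e\le Cn(\nu e^\zeta)^t.\tag{7}$$

Fix the directions and list lengths along the run, and drop the requirement that its nodes be distinct. Suppose the run leaves a node through a port with label $k$. Summing $P_e$ over the next node and its two ports gives $1/n_k$ times the number of choices whose entering port has label $k$. By balance this is $p_du_d^{\omega\omega'}+o(1)$, whatever $k$ is. The first node contributes $O(n)$ and the last contributes $O(1)$. Now apply (4) with the perturbed coefficients. The resulting matrix converges to $M(W,W)$, so (7) follows.

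*Step 4: second moments.* The runs of $T$ are the connected components of the link set $\{e_t:t\in T\}$. A given link set therefore arises from at most $C^{h+1}(h+1)!$ frames with given end ports.

The number of runs of $T$, plus the number of path endpoints that do not touch $T$, is exactly $h+1$. Each of them contributes a factor $O(n)$ to the sum over frames. Also $(\nu e^{5\zeta})^{1/2}/\rho_-\le e^{-20\zeta}$. Lemma 2, the Cauchy–Schwarz inequality, (6) and (7) thus give

$$\big(\mathbb E\|X_T\|_F^2\big)^{1/2}\le\chi\Lambda\cdot C^{h+1}\sqrt{(h+1)!}\;b_h\,n^{(1-h)/2}\,e^{-20\zeta|T|}.\tag{8}$$

We sum (8) over $T$ in three groups.

- If $h=0$, then $|T|=\ell$ and $e^{-20\zeta\ell}\le1/n$. This term is $o(\chi\Lambda)$.
- For each $h\ge2$ there are at most $(\ell+1)^{2h}$ sets $T$. These contribute at most $\chi\Lambda\sum_{h\ge2}(C\ell^3)^{h+1}n^{3/5-h/2}=o(\chi\Lambda)$.
- If $h=1$, then $T$ consists of a prefix and a suffix, of lengths $i,j\ge0$. These contribute at most $C\chi\Lambda\sum_{i,j}e^{-20\zeta(i+j)}$.

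Hence $\mathbb E\|X\|_F^2\le C\chi^2\Lambda^2$.

*Step 5: the signal.* Define

$$Z=\frac1n\sum_{o,o'}X(o,o')\otimes\phi(o)\phi(o')^T,$$

and define $Z_T$ from $X_T$ in the same way. By Cauchy–Schwarz, $\|Z\|_F\le Cn^{-1/2}\|\Phi^TX\|_F$ and $\|Z_T\|_F\le C\|X_T\|_F$. The terms with $h\neq1$ therefore sum to $o(\chi\Lambda)$ in $L^2$.

Suppose $h=1$ and $T\ne\emptyset$. We may assume $1\in T$, since the case $\ell\in T$ is symmetric. The link set then determines the starting port up to boundedly many choices. The proof of (8) consequently also bounds $\Phi^TX_T$, with a larger constant, and so $Z_T$ gains a factor $n^{-1/2}$. It follows that $Z=Z_\emptyset+o(\chi\Lambda)$ in $L^2$.

By (5), Step 1 and the third bound of Lemma 1, $Z_\emptyset/\chi$ equals a fixed positive multiple of $(M_n^{\ell-1})_{\omega\omega'}$, up to $o(\Lambda)$. One of the four blocks has norm at least $\Lambda/2$. For that block, $\|\Phi^TX\|_F\ge\sqrt n\,\chi\Lambda/C$ with probability $1-o(1)$. Step 4 and Markov's inequality complete the proof. ∎

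**Proof of Theorem 1.** Each port has the label of the node it points to, so

$$\frac1n\sum_jx_j\phi(c_j)=\frac1n\Phi^Ty.$$

Given $\mathcal X$, this is a centered Gaussian vector whose total variance is at least the square of the quantity in Lemma 3. Its norm is therefore bounded away from zero in probability.

Let $k_j$ be the number of ports pointing to $j$. Then $\mathbb E\sum_jk_j^2\le Cn$ and $\mathbb E\|y\|^2\le Cn$. The Cauchy–Schwarz and Hölder inequalities give

$$\sum_j|x_j|^{4/3}\le\Big(\sum_jk_j^2\Big)^{1/3}\|y\|^{4/3}=O_P(n).$$

Moreover, $|x-2^r\operatorname{clip}(2^{-r}x)|\le2^{-r/3}|x|^{4/3}$. For any $\varepsilon'>0$, there are thus constants $r$ and $\delta'>0$ such that

$$\Big\|\frac1n\sum_j\operatorname{clip}(2^{-r}x_j)\phi(c_j)\Big\|\ge\delta'$$

with probability at least $1-\varepsilon'$ for large $n$. On this event, condition on everything except $U_r$. The conditional probability that $\|n^{-1}\sum_jh_j\phi(c_j)\|\le4\delta$ is at most $2^{r+2}\delta/\delta'$.

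Finally, $\sum_j\phi(c_j)=0$, so

$$\frac1n\sum_{j\in\hat S}\phi(c_j)=\frac1{2n}\sum_jh_j\phi(c_j)+o_P(1).$$

The squared norm of the left side is the variance of $|\hat S\cap G_k|/n_k$ under the weights $n_k/n$, which is at most $\operatorname{adv}(\hat S)^2$. Letting $\delta\to0$ and then $\varepsilon'\to0$ proves the theorem. ∎

### A.3 Impossibility below the threshold

**Proof of Theorem 2.** Condition on the list lengths and on any randomness in the estimator. Write $\sigma\in\{\pm1\}^n$ for the labels, and $\mathcal B$ for the set of label vectors with the true community sizes.

*Step 1: a bound on the likelihood.* Regard $\mu_n(\cdot\mid d)$ as an exchangeable law of $(c,z_1,\dots,z_d)$, where exchangeability refers to the $z$'s. Put

$$L_\sigma(Y)=\prod_i2^{d_i+1}\mu_n\big(\sigma_i,\sigma_{Y_{i1}},\dots,\sigma_{Y_{id_i}}\mid d_i\big).$$

Under $\mathbb P'$, the port labels are distributed as independent draws from the laws $\mu_n(\cdot\mid d_i)$, conditioned on reproducing the type counts. These counts are the most likely ones, so this event has probability at least $n^{-C}$. Using (3) and $n_k=n/2+o(n)$, we get

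$$\mathbb P(\sigma,Y)\le e^{o(n)}\,2^{-n}L_\sigma(Y)\,\mathbb Q(Y)\,\mathbf 1(\sigma\in\mathcal B).$$

*Step 2: reduction to two label vectors.* Let $\hat\sigma$ be the sign vector of $\hat S$, so that $\operatorname{adv}(\hat S)=|\langle\hat\sigma,\sigma\rangle|/n+o(1)$. It suffices to bound the probability that $\sigma$ lies in

$$\mathcal E(Y)=\{\sigma\in\mathcal B:|\langle\hat\sigma,\sigma\rangle|\ge\delta n\}.$$

Draw $\sigma,\sigma'$ independently from any distribution on $\mathcal E(Y)$, and let $x=\langle\sigma,\sigma'\rangle/n$. Then

$$\mathbb Ex^2=\|\mathbb E\sigma\sigma^T\|_F^2/n^2\ge(\mathbb E\langle\hat\sigma,\sigma\rangle^2)^2/n^4\ge\delta^4.$$

So $|x|\ge\delta^2/2$ with probability at least $\delta^4/2$. Apply this to the distribution proportional to $L_\sigma(Y)$, and use Cauchy–Schwarz under $\mathbb Q$. This gives

$$\mathbb P(\sigma\in\mathcal E(Y))^2\le e^{o(n)}\,4^{-n}\sum_{\sigma,\sigma'\in\mathcal B:\ |x|\ge\delta^2/2}\mathbb E_{\mathbb Q}L_\sigma L_{\sigma'}.\tag{9}$$

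*Step 3: the second moment.* The $o(n)$ lists whose lengths have $p_d=0$ contribute a factor $e^{o(n)}$. For the other lists, the factor of $L_\sigma$ at node $i$ converges uniformly to

$$\sum_{R\subset[d_i]}m_{d_i,|R|}\prod_{r\in R}\sigma_i\sigma_{Y_{ir}}.$$

Put $\tau_i=\sigma_i\sigma_i'$. Both $\sigma$ and $\sigma'$ have average $o(1)$, so node $i$ contributes $g_{d_i}(\tau_ix)+o(1)$ to $\mathbb E_{\mathbb Q}L_\sigma L_{\sigma'}$, where

$$g_d(x)=\sum_r\binom drm_{d,r}^2x^r.$$

This polynomial is nonnegative on $[-1,1]$, since it is the expected product of two densities evaluated at correlated signs.

Let $g_d^{\rm e}$ and $g_d^{\rm o}$ be its even and odd parts. By symmetry we may take $x>0$. For any $\theta\in[0,1]$, insert the factor $\exp(\theta\sum_i\tau_i-n\theta x)=1$ and then sum over all $\tau\in\{\pm1\}^n$. The terms of (9) with a given $x$ total at most $e^{n\Psi(x)+o(n)}$, where

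$$\begin{aligned}\Psi(x)&=\sum_dp_d\log\big(g_d^{\rm e}(x)\cosh\theta+g_d^{\rm o}(x)\sinh\theta\big)-\theta x\\&\le\log\cosh\theta-\theta x+\sum_dp_d\Big(\log g_d^{\rm e}(x)+\theta\,\frac{g_d^{\rm o}(x)}{g_d^{\rm e}(x)}\Big).\end{aligned}\tag{10}$$

The error $o(n)$ is uniform because the arguments of the logarithms are at least one. There are at most $n+1$ values of $x$. It remains to choose $\theta$ so that $\Psi$ is negative, uniformly on $[\delta^2/2,1]$.

*Step 4: case (i).* We have

$$\binom d{2j}(2j-1)!!\le\frac1{j!}\binom d2^j,\qquad (2j+1)\binom d{2j+1}\le d\binom d{2j}.$$

Comparing coefficients gives $g_d^{\rm e}(x)\le\exp(d(d-1)\beta_d^2x^2/2)$ and $g_d^{\rm o}(x)\le d\alpha_d^2x\,g_d^{\rm e}(x)$. Take $\theta=(1-a)x>0$. Since $b\le(1-a)^2$,

$$\Psi(x)\le\log\cosh\theta-\theta^2+bx^2/2\le\log\cosh\theta-\theta^2/2<0 .$$

*Step 5: case (ii).* If $b=0$, case (i) applies. Otherwise take $\theta=\sqrt b\,x$ and put $v=\theta^2/2$. Then $g_3^{\rm e}(x)=1+v$ and $g_3^{\rm o}(x)\le(1-\sqrt b)x+xv/3$. Since $\sqrt b-2/3\le\sqrt b/3$,

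$$\frac{g_3^{\rm o}(x)}{g_3^{\rm e}(x)}\le(1-\sqrt b)x+\frac{\theta v}{3(1+v)}.$$

For $\theta\le1$ we also have

$$\log(1+v)\le v-\frac{v^2}{2(1+v)},\qquad\log\cosh\theta\le\frac{\theta^2}2-\frac{\theta^4}{12}+\frac{\theta^6}{45}\le v-\frac{11}{45}v^2.$$

Substituting these into (10) gives $\Psi(x)\le(\frac16-\frac{11}{45})v^2<0$. ∎

**Proof of Corollary 1.** Sufficiency follows from Theorem 1 and Proposition 1.

Suppose (2) fails. Then $a<1$, because $a=1$ would force $\beta=0$ and $\alpha^2=1/d$. This is impossible when $\beta\ge\alpha^2$. It is also impossible when $d=2$, where always $\beta\ge2|\alpha|-1$.

Part 1 now follows from Theorem 2(i). Part 2 follows from Theorem 2(ii), since $|\mathbb Ew^3|\le\mathbb Ew^2$. For part 3, let $w$ take the values $\pm\sqrt\beta$ with mean $\alpha$. Then $m_{d,2j}=\beta^j$ and $m_{d,2j+1}=\alpha\beta^j$, so Theorem 2(i) applies. ∎

### A.4 Computational limits

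**Proof of Proposition 2.** Here $\alpha=\beta=1/(2d)$, so $\kappa\le1/(4d)+1/2\le3/4$.

For a set $I$ of $\lfloor n/(5d)\rfloor$ respondents, let $U(I)$ be the set of nodes they name. The estimator returns a smallest such $U(I)$.

Work under $\mathbb P'$, given the port labels, and let $f(u)=(1-e^{-2u})/2$. If $un$ of the slots of $I$ have the first label, then

$$\mathbb E|U(I)\cap G_1|=nf(u)+o(n),\qquad\mathbb E|U(I)\cap G_2|=nf(1/5-u)+o(n).$$

By McDiarmid's inequality, each count deviates from its mean by $\gamma n$ with probability at most $2e^{-10\gamma^2n}$. There are at most $\exp(n\log(5ed)/(5d)+o(n))$ sets $I$. For fixed $\gamma$ and large enough $d$, all deviations are therefore below $\gamma n$ with probability $1-o(1)$.

At least $n/(4d)-o(n)$ lists lie entirely in $G_1$. The minimizer thus satisfies

$$f(u)+f(1/5-u)\le f(1/5)+5\gamma.$$

The function $f$ is strictly concave with $f(0)=0$, so $u$ approaches $0$ or $1/5$ as $\gamma\to0$. The advantage then approaches $2f(1/5)=1-e^{-2/5}>1/4$. Choose $\gamma$ small and apply (3). ∎

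**Proof of Theorem 3.** Let $t=\lfloor n^{1/8}\rfloor$ and $M=M(\Theta,\Theta)$. The likelihood ratio of $\mathbb P'$ to $\mathbb Q$ is

$$L=\mathbb E\prod_s\big(1+\langle\phi(z_s),\phi(c_{Y_s})\rangle\big),$$

where the expectation is over the port labels. Each inner product has mean zero under $\mathbb Q$. Expanding the product therefore gives an orthogonal decomposition, and the projection of $L$ onto polynomials of degree at most $t$ has squared norm

$$\sum_{|F|\le t}n^{-|F|}\,\Omega(F)^2,\qquad\Omega(F)=\mathbb E\prod_{(s,j)\in F}\langle\phi(z_s),\phi(c_j)\rangle.\tag{11}$$

Here $F$ uses each slot at most once, and we view it as a multigraph on at most $2t$ nodes. By Cauchy–Schwarz it suffices to show that (11) is bounded.

*Step 1: bounding $\Omega(F)$.* Among nodes with a given list length, types are sampled without replacement from a population of size $N\ge n/C$. The indicator that $k$ draws are distinct equals

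$$\sum_{\varrho\in S_k}\operatorname{sgn}(\varrho)\,\mathbf 1(\text{the draws are constant on each cycle of }\varrho).$$

Also $N^k/(N)_k\le2$ for $k\le2t$. Apply this expansion for each length, and let $R$ be the set of nodes moved by the permutations. At most $(2t)^{|R|}$ terms have a given $R$, and each carries a factor of at most $(C/n)^{|R|/2}$.

In each term, the nodes outside $R$ have independent types. By balance, such a node of degree one makes the term vanish, and such a node of degree two contributes its matrix $\Theta_d^{\omega\omega'}$.

Call a node *special* if it lies in $R$ or has degree at least three. In a nonzero term, $F$ splits into chains between special nodes and cycles without special nodes. Let $\Delta$ be the total degree of the special nodes, and put

$$A(F,R)=C^{\Delta}\prod_{\rm chains}\|\Theta_{\rm chain}\|_F\prod_{\rm cycles}|\operatorname{tr}\Theta_{\rm cycle}|.$$

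Then $|\Omega(F)|\le C\sum_R(Ct/\sqrt n)^{|R|}A(F,R)$, where $R$ must contain all nodes of degree one. Since $\sum_R(2t)^{-|R|}\le e$, Cauchy–Schwarz gives

$$\Omega(F)^2\le C\sum_R(Ct^3/n)^{|R|}A(F,R)^2.$$

*Step 2: summing over $F$ and $R$.* All terms are now nonnegative, so we may drop the disjointness constraints. We have $(\operatorname{tr}V)^2=\operatorname{tr}(V\otimes V)$ and $\kappa<1$. The cycles therefore contribute a factor of at most $\exp(\sum_{k\ge1}\operatorname{tr}M^k)\le C$.

By (4), the sum of $n^{-\text{length}}\|\Theta_{\rm chain}\|_F^2$ over all chains between two given ports is at most

$$\frac Cn\sum_{k\ge0}\|M^k\|\le\frac Cn.$$

Given the degrees of the special nodes, there are at most $n$ choices for each node. There are at most $(D+1)^\Delta$ choices of ports, and at most $(2t)^{\Delta/2}$ ways to pair them into chains. A special node of degree $j$ thus contributes at most $n(Ct/n)^{j/2}$. If $j\le2$, it must lie in $R$ and carries the further factor $Ct^3/n$. Summing over $j$, each special node contributes at most

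$$C\big(t^{7/2}n^{-1/2}+t^4n^{-1}+t^{3/2}n^{-1/2}\big)=o(1).$$

The sum over the number of special nodes is a convergent geometric series. Hence (11) is bounded. ∎
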